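# Smoothness of the loss and convergence rates of regression S and MM estimates with ergodic errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fasano, Maronna, Sued and Yohai state that the slope of a regression MM estimate is $\sqrt n$-asymptotically normal when the predictors are i.i.d. and the errors, independent of them, are merely stationary and ergodic. Their loss $\rho$ is twice continuously differentiable. We determine how far this can be relaxed in the linear model with square integrable predictors. We consider Lipschitz losses that are constant outside an interval, and error marginals with a smooth, positive, symmetric and strictly unimodal density, such as the normal.

The normalized slope has a limit law for every ergodic error sequence if and only if $\rho'$ is the integral of a Riemann integrable function. It is tight for every such sequence if and only if the lower envelope of $\rho''$ is bounded below and has positive mean.

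For the losses $1-(1-t^2/m^2)_+^\gamma$ with $1<\gamma<2$, bounded predictors and absolute regularity coefficients $O(k^{-\nu})$, the error of the slope is $O_p(n^{-1/2}+n^{-\nu/((1+\nu)(2-\gamma))})$. In a randomized two-sample design, with a smooth scale loss that rejects earlier than $\rho$, this order cannot be lowered, and absolute regularity alone yields no rate at all.

## 1. Introduction

Let the observations $(x_i,y_i)\in R^p\times R$ follow the linear model
$$y_i=\beta_0'x_i+u_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $x_i$ are i.i.d. and independent of the stationary sequence $\{u_i\}$. Any intercept is included in $u_i$. An example is a treatment assigned at random to units whose responses are serially dependent.

For the S estimates of Rousseeuw and Yohai [15] and the MM estimates of Yohai [18], Theorem 6(viii) of Fasano, Maronna, Sued and Yohai [10] states that the dependence has no asymptotic effect on the slope. If the errors are ergodic and the losses are twice continuously differentiable, the limit law is the one found for independent errors. Croux, Dhaene and Hoorelbeke [7] had treated a special case. Zhang, Ding, Zhou and Wang [19] studied a related property of least squares $t$ statistics.

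With independent errors the smoothness of the loss matters little, since a smooth error density can take its place. This is also true for several models of dependence. Koul and Mukherjee [13] allowed nonsmooth scores when the errors are functions of a long memory Gaussian process, and Wu [17] dealt with nonsmooth convex losses under conditions on the predictive distributions of the errors. These works give sufficient conditions for particular classes of processes. We know of no earlier necessary condition on the loss.

In this paper we show that under ergodicity a smooth marginal density cannot replace a smooth loss. Under Conditions 1–3 below, we characterize the losses that give $\sqrt n$-consistency, and those that give asymptotic normality, for all ergodic errors with a fixed marginal.

The results are illustrated by the family
$$\rho_\gamma(t)=1-(1-t^2/m^2)_+^\gamma,\qquad \gamma\ge1, \tag{1.2}$$
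which contains the skipped mean ($\gamma=1$) and the bisquare ($\gamma=3$). All its members satisfy the log-concavity condition of [10], and the smoothness condition of [10] means $\gamma>2$. Asymptotic normality remains true at $\gamma=2$. For every $\gamma<2$, even $\sqrt n$-consistency fails for some ergodic errors with normal marginals. For $1<\gamma<2$ we also find, in the two-sample design, the worst rate that is compatible with a given bound on the mixing coefficients.

The reason for the failure is that the slope does not react to a common shift of the errors. A long stretch of errors may have any fine structure, provided that the structure is displaced by a small random amount. The displacement hides the structure from the marginal law, but the estimated intercept undoes it. The estimated scale can play the same role.

Several of our tools have a long history. The category method in ergodic theory is used by Parthasarathy [14] and by del Junco and Rosenblatt [8]. Adams and Nobel showed that ergodic samples need not reveal their marginal density [1] and that uniform ergodic theorems can fail generically [3]. De Bruijn and Post [6] related Riemann integrability to averages along uniformly distributed sequences. Freedman and Diaconis [11] used symmetric objectives with two minima to make location M estimates inconsistent. Superposing rare long blocks is a familiar way to build mixing counterexamples (see Bradley [5]), and Doukhan, Massart and Rio [9] found a sharp balance between mixing rates and tails for sums.

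Section 2 contains the definitions. Sections 3 and 4 deal with ergodic and with mixing errors, respectively. The proofs are collected in Section 5.

## 2. Definitions of estimates and curvatures

The following two conditions are assumed throughout.

**Condition 1.** The $x_i$ are i.i.d. and independent of $\{u_i\}$, $\mathrm E\|x_1\|^2<\infty$, and $A=\mathrm{Cov}(x_1)$ is nonsingular.

**Condition 2.** The losses $\rho_0$ and $\rho$ are even and continuous and vanish at $0$. They increase strictly on $[0,m_0]$ and $[0,m]$, respectively, and equal $1$ from there on. The loss $\rho$ is Lipschitz, with a.e. derivative $\psi$.

Put
$$M_n(\beta,\alpha,\sigma)=\frac1n\sum_{i=1}^n\rho\Big(\frac{y_i-\beta'x_i-\alpha}{\sigma}\Big),$$
and define $M_n^0$ in the same way from $\rho_0$. For a fixed $\delta\in(0,1)$, let
$$\hat\sigma=\inf\Big\{\sigma>0:\inf_{\beta,\alpha}M_n^0(\beta,\alpha,\sigma)\le\delta\Big\},\qquad (\hat\beta_n,\hat\alpha)\in\arg\min_{R^p\times R}M_n(\beta,\alpha,\hat\sigma). \tag{2.1}$$
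This is an S estimate if $\rho=\rho_0$ and an MM estimate if $\rho\le\rho_0$. All results hold for every measurable choice of the minimizer. The estimate may be defined arbitrarily when $\hat\sigma=0$.

For a law $F$ on $R$, let $q_F(t,\sigma)=\mathrm E_F\rho((u-t)/\sigma)$. Define $q_F^0$ likewise from $\rho_0$, and put $\ell_F(\sigma)=\min_tq_F^0(t,\sigma)$. If $F$ has a density, then $\ell_F$ decreases continuously and strictly from $1$ to $0$, and we call $S(F)$ the solution of $\ell_F(\sigma)=\delta$.

Let $F_0$ be the law of $u_1$ and $\sigma_0=S(F_0)$. We always assume that $F_0$ has a density and that $q_{F_0}(\cdot,\sigma_0)$ has a unique minimizer $\alpha_0$. For $a>0$ put
$$V(a)=\frac{\sigma_0^2}{a^2}\,\mathrm E_{F_0}\psi^2\Big(\frac{u-\alpha_0}{\sigma_0}\Big)A^{-1}.$$

Except in Theorem 1, we shall also use the following condition, which holds for the normal, logistic and Student laws.

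**Condition 3.** $F_0$ has an even, positive and continuously differentiable density $f_0$, with $f_0'(u)<0$ for $u>0$.

Under Condition 3, $F_0([t-r,t+r])$ decreases strictly in $|t|$ for each $r>0$. Hence $0$ is the only minimizer of $q_{F_0}(\cdot,\sigma)$ and of $q^0_{F_0}(\cdot,\sigma)$, and $\alpha_0=0$. We then put
$$a_0=-\sigma_0\int\psi(u/\sigma_0)f_0'(u)\,du>0 .$$
If $\psi$ is absolutely continuous, this equals $\mathrm E_{F_0}\psi'((u-\alpha_0)/\sigma_0)$, which is our definition of $a_0$ when Condition 3 is not assumed.

**Definition 1.** The *lower and upper curvatures* of $\rho$ at $t$ are
$$\lambda_-(t)=\sup\{c:\rho(v)-cv^2/2\text{ is convex near }t\},$$
$$\lambda_+(t)=\inf\{c:\rho(v)-cv^2/2\text{ is concave near }t\},$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. We put $a_-=\mathrm E_{F_0}\lambda_-((u-\alpha_0)/\sigma_0)$ if $\lambda_-$ is bounded below, and $a_-=-\infty$ otherwise. Similarly, $a_+=\mathrm E_{F_0}\lambda_+((u-\alpha_0)/\sigma_0)$ if $\lambda_+$ is bounded above, and $a_+=+\infty$ otherwise.

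The function $\lambda_-$ is lower semicontinuous, $\lambda_+$ is upper semicontinuous, and $\lambda_-\le\lambda_+$. If $\lambda_-$ is bounded below, then $\rho(v)+Cv^2$ is convex for some $C$. In that case we take for $\psi$ the right derivative, which has bounded variation, and $\rho''$ is a finite signed measure with $\rho''(dv)\ge\lambda_-(v)\,dv$. The analogous facts hold for $\lambda_+$. Thus Condition 3 implies $a_-\le a_0\le a_+$.

**Definition 2.** The loss $\rho$ is *regular* if $\rho'(t)=\int_0^tg(v)\,dv$ for all $t$, where $g$ is Riemann integrable on $[-m,m]$ and vanishes elsewhere.

## 3. Consistency at rate $\sqrt n$ and asymptotic normality with ergodic errors

Call $\mathcal E(F_0)$ the class of stationary ergodic sequences with marginal $F_0$. We begin with the sufficient conditions.

**Theorem 1.** *Let $\{u_i\}\in\mathcal E(F_0)$.*

*(a) If $a_->0$, then $\hat\beta_n-\beta_0=O_p(n^{-1/2})$.*

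*(b) If $\rho$ is regular and $a_0>0$, then*
$$n^{1/2}(\hat\beta_n-\beta_0)\to_dN(0,V(a_0)). \tag{3.1}$$

**Remark 1.** In [10], (3.1) is deduced from the weak differentiability of the joint functional of slope, intercept and scale. That property bounds the remainder in terms of the whole averaged influence function, whose intercept and scale components need not be $O_p(n^{-1/2})$ under ergodicity. The proof of Theorem 1 avoids this difficulty, since it uses only the consistency of $\hat\alpha$ and $\hat\sigma$.

Let $\mathcal S$ be the set of laws of all stationary sequences with marginal $F_0$. Under weak convergence it is a compact metrizable space. The next theorem shows that a typical element of $\mathcal S$ makes the estimate oscillate among many normal laws, unless $a_-=a_+$.

**Theorem 2.** *Assume Condition 3 and fix the law of $x_1$. Let $J=[a_-,a_+]\cap(0,\infty)$ if $a_->0$, and $J=(0,a_0]$ if $a_-\le0$. There is a dense $G_\delta$ subset of $\mathcal S$, consisting of ergodic laws, such that under each of them and for every $a\in J$, some subsequence of $n^{1/2}(\hat\beta_n-\beta_0)$ converges in distribution to $N(0,V(a))$.*

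**Corollary 1.** *Assume Condition 3 and fix the law of $x_1$.*

*(a) $n^{1/2}(\hat\beta_n-\beta_0)$ is tight for every $\{u_i\}\in\mathcal E(F_0)$ if and only if $a_->0$.*

*(b) It converges in distribution for every $\{u_i\}\in\mathcal E(F_0)$ if and only if $\rho$ is regular. In that case (3.1) holds.*

**Remark 2.** All three possibilities occur.

- The loss $\rho_2$ and the losses of Hampel's three-part and Andrews' sine estimates are regular, although they are not twice differentiable.
- For fixed $\rho_0$ and small $\varepsilon>0$, the loss $(1-\varepsilon)\rho_3(t)+\varepsilon\{1-(1-|t|/m)_+^2\}$ has $a_->0$ and $a_+=\infty$. It is always $\sqrt n$-consistent, but it need not have a limit law.
- For $\rho_\gamma$ with $1\le\gamma<2$ we have $a_-=-\infty$, so $\sqrt n$-consistency can fail, whatever the design.

## 4. Rates of convergence with mixing errors

We now ask how much mixing compensates for a given lack of smoothness. The coefficient of absolute regularity $b(k)$ is the total variation distance between the joint law of $(u_i)_{i\le0}$ and $(u_i)_{i\ge k}$ and the product of their laws.

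Let $B(k)$, $k\ge1$, be a positive nonincreasing sequence tending to $0$. Call $\mathcal M(F_0,B)$ the class of stationary sequences with marginal $F_0$ and $b(k)\le B(k)$ for all $k$. For $1<\gamma<2$ define
$$s_n=\min_{1\le k\le n}\Big(\frac kn+B(k)\Big),\qquad r_n=s_n^{1/(2-\gamma)}. \tag{4.1}$$

**Theorem 3.** *Assume Condition 3. Let $\rho=\rho_\gamma$ with $1<\gamma<2$, and let $x_1$ be bounded. Then, for every $\{u_i\}\in\mathcal M(F_0,B)$,*
$$\hat\beta_n-\beta_0=O_p(n^{-1/2}+r_n).$$
*If $B(k)=o(k^{-(2-\gamma)/\gamma})$, then (3.1) holds.*

The matching lower bound already holds in the simplest randomized experiment.

**Theorem 4.** *Assume Condition 3. Let $\rho=\rho_\gamma$ with $1<\gamma<2$, let $\rho_0$ be twice continuously differentiable with $m_0<m$, and let $x_i=\pm1$ with equal probabilities. Suppose that $\limsup n^{1/2}r_n=\infty$, and let $0\le t_n=o(r_n)$. Then there is $\{u_i\}\in\mathcal M(F_0,B)$ such that, for every $K>0$,*
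$$\limsup_{n\to\infty}\mathrm P\big(|\hat\beta_n-\beta_0|>K(t_n+n^{-1/2})\big)\ge\frac1{2e}. \tag{4.2}$$
*The signs of the $u_i$ are i.i.d. and independent of $\{|u_i|\}$.*

A bisquare $\rho_0$ with $m_0<m$ satisfies these assumptions. It also gives $\rho\le\rho_0$, so that $\hat\beta_n$ is an MM estimate.

**Corollary 2.** *Let $F_0$, the losses and the design be as in Theorem 4.*

*(a) The slope is $\sqrt n$-consistent throughout $\mathcal M(F_0,B)$ if and only if $B(k)=O(k^{-(2-\gamma)/\gamma})$.*

*(b) If $B(k)=k^{-\nu}$ with $0<\nu<(2-\gamma)/\gamma$, the error is $O_p(n^{-\nu/((1+\nu)(2-\gamma))})$ throughout $\mathcal M(F_0,B)$. No sequence of smaller order has this property.*

*(c) For every positive sequence $t_n\to0$, there is an absolutely regular sequence with marginal $F_0$ for which (4.2) holds.*

**Remark 3.** In Theorem 4 the vectors $\psi(u_i/\sigma_0)(x_i,1)'$ are bounded, stationary and ergodic martingale differences. Hence the averaged influence function of slope and intercept satisfies the central limit theorem, with the same covariance as for independent errors. What fails is the weak differentiability of this pair in the sense of [10], although $\rho$ is continuously differentiable.

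## 5. Proofs

The set of minimizers in (2.1) is equivariant. We may therefore assume that $\beta_0=0$, $\mathrm Ex_1=0$, $\alpha_0=0$ and $\sigma_0=1$. We write $\hat\beta$ for $\hat\beta_n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1. Auxiliary results

Let $\Delta_n(F)$ be the supremum, over rational $(\beta,\alpha,r)$, of the absolute difference between the empirical probability of the slab $\{|y-\beta'x-\alpha|\le r\}$ and its probability when $y\sim F$ is independent of $x$. Since $\rho(v)=\int_0^m\mathbf 1\{s<|v|\}\,d\rho(s)$, continuity gives
$$\sup_{\beta,\alpha,\sigma}|M_n(\beta,\alpha,\sigma)-\mathrm Eq_F(\alpha+\beta'x,\sigma)|\le\Delta_n(F).$$
The same bound holds for $\rho_0$, and therefore
$$\sup_\sigma\Big|\inf_{\beta,\alpha}M_n^0(\beta,\alpha,\sigma)-\ell_F(\sigma)\Big|\le\Delta_n(F). \tag{5.1}$$

**Lemma 1.** *Let $F$ have a density, let $S(F)=1$, and let $0$ be the only minimizer of $q_F(\cdot,1)$. For any triangular array of data with $\Delta_n(F)\to_p0$, we have $(\hat\beta,\hat\alpha,\hat\sigma)\to_p(0,0,1)$. This applies with $F=F_0$ whenever $\{u_i\}\in\mathcal E(F_0)$.*

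*Proof.* By (5.1), $\hat\sigma\to_p1$. Hence $M_n(\beta,\alpha,\hat\sigma)$ converges in probability to $\mathrm Eq_F(\alpha+\beta'x,1)$, uniformly in $(\beta,\alpha)$.

The function $q_F(\cdot,1)$ is continuous and tends to $1>q_F(0,1)$ at infinity. So, along any minimizing sequence for the limit, $\alpha_k+\beta_k'x\to_p0$. Since $x$ is not concentrated on a hyperplane, this forces $(\beta_k,\alpha_k)\to0$. The minimum is thus well separated, and consistency follows.

If $\{u_i\}$ is ergodic, so is $\{(x_i,u_i)\}$. By Theorem 1 of Adams and Nobel [2], the relative frequencies of a stationary ergodic sequence in a Polish space converge a.s. uniformly over any countable Vapnik–Chervonenkis class of Borel sets. The rational slabs form such a class. ∎

Let $\mathrm{TV}(g)$ denote the total variation of a function $g$.

**Lemma 2.** *Let $e_1,\dots,e_n$ be i.i.d. centered square integrable vectors, independent of the real variables $w_1,\dots,w_n$. There is a variable $\Gamma_n$ with $\mathrm E\Gamma_n^2\le4\mathrm E\|e_1\|^2$ such that, simultaneously for all compactly supported $g$,*
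$$\Big\|n^{-1/2}\sum_ig(w_i)e_i\Big\|\le\Gamma_n\mathrm{TV}(g).$$

*Proof.* Order the indices by the values of $w_i$, breaking ties by index. Let $n^{1/2}\Gamma_n$ be the largest norm of a partial sum of the $e_i$ in that order. Summation by parts gives the inequality. Doob's inequality, conditionally on the $w_i$, gives the moment bound. ∎

If $\psi$ is absolutely continuous, the continuity of translations and dilations in $L^1$ gives
$$\mathrm{TV}\big(\psi((\cdot-\alpha)/\sigma)-\psi\big)\to0\qquad\text{as }(\alpha,\sigma)\to(0,1). \tag{5.2}$$

Put $v_i=(u_i-\hat\alpha)/\hat\sigma$ and $R(v,h)=\rho(v-h)-\rho(v)+h\psi(v)$, and let
$$Z_n=n^{-1/2}\sum_i\psi(v_i)x_i,\qquad R_n(\beta)=\sum_iR(v_i,\beta'x_i/\hat\sigma).$$
Then $\hat\beta$ minimizes
$$n\{M_n(\beta,\hat\alpha,\hat\sigma)-M_n(0,\hat\alpha,\hat\sigma)\}=R_n(\beta)-n^{1/2}\beta'Z_n/\hat\sigma. \tag{5.3}$$
If $\mathrm{TV}(\psi)<\infty$, Lemma 2 gives $Z_n=O_p(1)$. Comparing $\hat\beta$ with $0$, we then obtain for ergodic errors
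$$R_n(\hat\beta)\le O_p(n^{1/2})\|\hat\beta\|. \tag{5.4}$$

**Lemma 3.** *Let $\{u_i\}\in\mathcal E(F_0)$, let $\psi$ be absolutely continuous, and let $a_0>0$. Suppose that $\hat\beta=O_p(n^{-1/2})$, and that $R_n(\beta_n)=na_0\beta_n'A\beta_n/2+o_p(1)$ for every random $\beta_n=O_p(n^{-1/2})$. Then (3.1) holds.*

*Proof.* Lemmas 1 and 2 and (5.2) give $Z_n=n^{-1/2}\sum\psi(u_i)x_i+o_p(1)$. By the ergodic theorem and Lindeberg's theorem, applied conditionally on $\{u_i\}$, we get $Z_n\to_dN(0,\mathrm E\psi^2(u)A)$.

Put $\beta^*=n^{-1/2}A^{-1}Z_n/a_0$. Comparing the values of (5.3) at $\hat\beta$ and $\beta^*$ yields $n(\hat\beta-\beta^*)'A(\hat\beta-\beta^*)\le o_p(1)$. ∎

### 5.2. Proof of Theorem 1

(a) Let $\lambda_-\ge-C$, and put
$$\lambda^\varepsilon(t)=\min\Big\{1/\varepsilon,\ \inf_{|v-t|\le\varepsilon}\lambda_-(v)\Big\}.$$
By lower semicontinuity, $\lambda^\varepsilon\uparrow\lambda_-$ as $\varepsilon\downarrow0$. We always have $R(v,h)\ge-Ch^2/2$. If $v$ and $v-h$ lie in $(t-\varepsilon,t+\varepsilon)$, then $R(v,h)\ge\lambda^\varepsilon(t)h^2/2$.

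Let $\beta_n\to_p0$ be random, and let $\chi_i$ be the indicator of $\{|u_i|\le K,\|x_i\|\le K\}$. By Lemma 1, with probability tending to one,
$$R_n(\beta_n)\ge\frac1{2\hat\sigma^2}\,\beta_n'\Big[\sum_i\{\lambda^\varepsilon(u_i)\chi_i-C(1-\chi_i)\}x_ix_i'\Big]\beta_n .$$
Apply the ergodic theorem to the matrix in brackets, and then let $K\to\infty$ and $\varepsilon\to0$. It follows that, for each $a<a_-$,
$$\mathrm P\big(R_n(\beta_n)\ge na\,\beta_n'A\beta_n/2\big)\to1. \tag{5.5}$$
Taking $a>0$ and $\beta_n=\hat\beta$, and using (5.4), we obtain (a).

(b) If $\rho$ is regular, then $\lambda_\pm$ are bounded and equal $g$ at the continuity points of $g$, hence almost everywhere. So $a_-=a_+=a_0$, and (a) applies. The same argument with $\lambda_+$ gives the reverse of the inequality in (5.5) for each $a>a_+$. Lemma 3 completes the proof. ∎

### 5.3. Proofs of Theorem 2 and Corollary 1

We first find the limit law for independent errors from an auxiliary law $Q$. We then construct laws $Q$ with prescribed curvature that are almost dominated by $F_0$ after a small random shift. Finally, we show that a typical ergodic sequence imitates samples from these laws.

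Call a law $Q$ *admissible* if it has an even, compactly supported $C^1$ density, $S(Q)=1$, the only minimizer of $q_Q(\cdot,1)$ is $0$, and $a(Q):=\partial_t^2q_Q(0,1)>0$.

**Lemma 4.** *Let $Q$ be admissible, and let $w_1,\dots,w_n$ be i.i.d. with law $Q$ and independent of the $x_i$. Let $y_{ni}$ be any random variables with $\max_i|y_{ni}-w_i|\le n^{-2}$, and let $\hat\beta$ be any random solution of (2.1) for the data $(x_i,y_{ni})$. Then*
$$n^{1/2}\hat\beta\to_dN\big(0,\,a(Q)^{-2}\,\mathrm E_Q\psi^2\,A^{-1}\big).$$

Since the perturbations and the solutions are arbitrary, the convergence is uniform over them in the Prokhorov metric.

*Proof.* Let $f$ be the density of $Q$. The slabs form a Donsker class and $f$ is bounded. Comparing slabs of half-widths $r$ and $r\pm n^{-2}$, we get $\Delta_n(Q)=O_p(n^{-1/2})$, and so Lemma 1 applies.

The function
$$-\partial_\sigma q_Q^0(t,\sigma)=\int_0^{m_0}s\{f(t+\sigma s)+f(t-\sigma s)\}\,d\rho_0(s)$$
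is continuous, and it is positive wherever $q_Q^0<1$. It is therefore bounded away from zero on the compact set $\{q_Q^0\le(1+\delta)/2,\ |\sigma-1|\le1/2\}$. Hence $\ell_Q(\sigma)-\ell_Q(\sigma')\ge c(\sigma'-\sigma)$ for $\sigma<\sigma'$ near $1$, and (5.1) gives $\hat\sigma-1=O_p(n^{-1/2})$.

Put $z=(x',1)'$, $\xi=(\beta',\alpha)'$, $\theta=(\xi,\sigma)$ and $\theta_0=(0,1)$, and let
$$g_\theta(x,w)=\rho((w-\xi'z)/\sigma)-\rho(w).$$
Let $P_n$ be the empirical law of the $(x_i,w_i)$ and $P$ their common law. Since $\rho$ is Lipschitz, $\hat\xi$ minimizes $P_ng_{\xi,\hat\sigma}$ up to $O_p(n^{-2})$. The function $q_Q$ is even in $t$, and $\partial_t^2q_Q(t,\sigma)=-\int\psi(v)f'(t+\sigma v)\,dv$ is bounded and continuous. Thus, as $\theta\to\theta_0$,
$$P(g_{\xi,\sigma}-g_{0,\sigma})=a(Q)\,\xi'\mathrm E(zz')\xi/2+o(\|\xi\|^2). \tag{5.6}$$

Near $\theta_0$, the map $\theta\mapsto g_\theta$ is Lipschitz with the square integrable constant $C(1+\|x\|)$. It is a.s. differentiable at $\theta_0$, with gradient $\dot g=-\psi(w)(z',w)'$. For such a family, van der Vaart [16] (proof of Corollary 5.53, and Lemma 19.31) shows that, for small $r$,
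$$\mathrm E\sup_{\|\theta-\theta_0\|\le r}|(P_n-P)g_\theta|\le Crn^{-1/2}, \tag{5.7}$$
and that, for random $\theta_n=\theta_0+O_p(n^{-1/2})$,
$$(P_n-P)\{g_{\theta_n}-(\theta_n-\theta_0)'\dot g\}=o_p(1/n). \tag{5.8}$$

We use dyadic shells, as in Kim and Pollard [12]. By (5.7), the probability that $|(P_n-P)g_\theta|>\varepsilon\|\theta-\theta_0\|^2$ somewhere in the shell $2^k<n^{1/2}\|\theta-\theta_0\|\le2^{k+1}$ is at most $C2^{-k}/\varepsilon$. Hence, for each $\varepsilon>0$ and uniformly near $\theta_0$,
$$|(P_n-P)g_\theta|\le\varepsilon\|\theta-\theta_0\|^2+O_p(1/n).$$
Applying this at $(\hat\xi,\hat\sigma)$ and $(0,\hat\sigma)$, and using (5.6), we get $\hat\xi=O_p(n^{-1/2})$.

Now (5.6), (5.8) and the comparison made in Lemma 3 give
$$n^{1/2}\hat\xi=\{a(Q)\mathrm E zz'\}^{-1}n^{-1/2}\sum_i\psi(w_i)z_i+o_p(1).$$
The summands are centered and $\mathrm Ezz'=\mathrm{diag}(A,1)$, so the lemma follows. ∎

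**Lemma 5.** *Assume Condition 3. Suppose that $a=a_0$, or that $\max(a_-,0)<a<a_0$, or that $a_->0$ and $a_0<a<a_+$. Then there are admissible laws $Q_j$, numbers $\varepsilon_j\in(0,1)$ tending to $0$, and laws $\kappa_j$ on $[-\varepsilon_j,\varepsilon_j]$ such that $a(Q_j)\to a$, $\mathrm E_{Q_j}\psi^2\to\mathrm E_{F_0}\psi^2$ and*
$$(1-\varepsilon_j)\,Q_j*\kappa_j\le F_0. \tag{5.9}$$

*Proof.* For a finite measure $P$ with a $C^1$ density, let $c_P(t)$ be the second derivative of $t\mapsto\int\rho(u-t)P(du)$. In particular, $c_{F_0}$ is continuous and $c_{F_0}(0)=a_0$.

*Step 1: the curvature.* We find finite measures $P_j$ with even $C^1$ densities such that
$$P_j\to_wF_0,\qquad\int\psi^2dP_j\to\int\psi^2dF_0,\qquad c_{P_j}(0)\to a, \tag{5.10}$$
and
$$\liminf_jc_{P_j}(t_j)>0\quad\text{whenever }t_j\to0. \tag{5.11}$$
If $a=a_0$, take $P_j=F_0$.

Suppose first that $\lambda_-$ is not bounded below, so that $0<a<a_0$. Let $k_j$ be smooth even probability densities with supports shrinking to $\{0\}$. The function $(\rho*k_j)''$ is even and compactly supported. Let $-\Lambda_j<0$ be its minimum, attained at $z_j$. Then $\Lambda_j\to\infty$, since otherwise $\rho(v)+Cv^2$ would be a limit of convex functions for some $C$.

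Let $N_j$ have density $\{k_j(u-z_j)+k_j(u+z_j)\}/2$. Then $c_{N_j}\ge-\Lambda_j$, with equality at $0$. Put
$$P_j=F_0+(a_0-a)N_j/\Lambda_j. \tag{5.12}$$
These measures tend to $F_0$ in total variation, and $c_{P_j}(t)\ge c_{F_0}(t)-a_0+a$, with equality at $0$. This gives (5.10) and (5.11).

Suppose now that $\lambda_-$ is bounded below. Then $\psi$ is continuous a.e., so the first assertion in (5.10) implies the second. Moreover, $c_P(t)\ge\int\lambda_-(u-t)P(du)$. By lower semicontinuity,
$$P_j\to_wF_0\text{ and }t_j\to0\quad\text{imply}\quad\liminf_jc_{P_j}(t_j)\ge a_-. \tag{5.13}$$

On each interval $I=(k/j,(k+1)/j)$, $k\ge0$, there is a smooth probability density $k_I$, compactly supported in $I$, with
$$\int k_I(v)\,\rho''(dv)\le\inf_I\lambda_-+1/j.$$
Indeed, otherwise $\lambda_-\ge\inf_I\lambda_-+1/j$ throughout $I$, which is impossible since the infimum is finite. Let $P_j^-$ have density $\sum_IF_0(I)k_I(|u|)$. Then $P_j^-\to_wF_0$ and $c_{P_j^-}(0)\le a_-+1/j$. By (5.13), $c_{P_j^-}(0)\to a_-$.

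If $a<a_0$, write $a=(1-s)a_0+sa_-$ with $0<s<1$, and take $P_j=(1-s)F_0+sP_j^-$. Applying (5.13) to $P_j^-$ shows that the lower limit in (5.11) is at least $a$.

If $a>a_0$, then $a_->0$, and (5.11) follows directly from (5.13). When $\lambda_+$ is bounded above, we get (5.10) from the last construction with $\lambda_+$ in place of $\lambda_-$ and the inequalities reversed. When it is not, we use (5.12) with $\Lambda_j$ equal to the maximum of $(\rho*k_j)''$, $z_j$ a point where it is attained, and $a-a_0$ in place of $a_0-a$.

In every case, (5.11) provides $\eta\in(0,1)$ such that $c_{P_j}>0$ on $[-\eta,\eta]$ for all large $j$.

*Step 2: the scale and the tails.* Fix a smooth, even, compactly supported function $\chi$ with values in $[0,1]$ that equals $1$ for $|u|\le m+m_0+1$. Given $\varepsilon\in(0,1/3)$, choose another such function $\tilde\chi$ with
$$\int(1-\chi)\,dF_0\le(1+\varepsilon)\int(1-\chi)\tilde\chi\,dF_0 .$$
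Put
$$d_j=\frac{1-\delta}{\max_{|t|\le1}\int\{1-\rho_0(u-t)\}P_j(du)},\qquad Q_{j,\varepsilon}=d_j\chi P_j+\tilde d_j(1-\chi)\tilde\chi F_0,$$
where $\tilde d_j$ makes the total mass equal to $1$. Then $d_j\to1$, and $\tilde d_j$ tends to a number in $[1,1+\varepsilon]$. For large $j$, the $Q_{j,\varepsilon}$ are thus probability laws on a fixed compact set, and they converge weakly to a law bounded by $(1+\varepsilon)F_0$.

Choose a smooth density $\kappa$ on $[-\varepsilon,\varepsilon]$ so concentrated that $f_0*\kappa\le(1+\varepsilon)f_0$ on the closed $1$-neighborhood of that compact set. The densities of $Q_{j,\varepsilon}*\kappa$ converge uniformly and vanish outside this neighborhood, on which $f_0$ is bounded away from zero. Hence, for large $j$,
$$Q_{j,\varepsilon}*\kappa\le(1+\varepsilon)^3F_0\le(1-3\varepsilon)^{-1}F_0 .$$

Let $\varepsilon\to0$, with $j\to\infty$ fast enough, and relabel. We obtain laws $Q_j$ satisfying (5.9), and so $Q_j\to_wF_0$. As $F_0$ is continuous, $q_{Q_j}(\cdot,1)$ and $q^0_{Q_j}(\cdot,1)$ converge uniformly, and their minimizers eventually lie in $[-\eta,\eta]$.

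For $|t|\le1$, these functions depend on $Q_j$ only through its restriction to $\{\chi=1\}$, where $Q_j=d_jP_j$. The choice of $d_j$ therefore gives $S(Q_j)=1$. Also, $q_{Q_j}(\cdot,1)$ is even and has second derivative $d_jc_{P_j}>0$ on $[-\eta,\eta]$. So $Q_j$ is admissible for large $j$, and (5.10) gives the two limits. ∎

For $u,w\in R^n$, let
$$D(u,w)=\min_{\tau,\zeta}\max_i|u_{\tau(i)}-\zeta-w_i|,$$
where $\tau$ ranges over the permutations and $\zeta$ over $R$.

**Lemma 6.** *Let $Q_j$, $\kappa_j$ and $\varepsilon_j$ be as in Lemma 5, and let $n_j\to\infty$. Call $U_j$ the set of $\mu\in\mathcal S$ under which $u=(u_1,\dots,u_{n_j})$ can be coupled with an i.i.d. sample $w$ from $Q_j$ so that*
$$\mathrm P\big(D(u,w)<n_j^{-2}\big)>1-2\varepsilon_j .$$
*Then the ergodic laws that belong to infinitely many $U_j$ form a dense $G_\delta$ subset of $\mathcal S$.*

*Proof.* The ergodic laws form a dense $G_\delta$, by the argument of [14], which respects the marginal. For density, concatenate independent copies of a block of length $k$ from a given law, choose the phase uniformly, and let $k\to\infty$. For the $G_\delta$ property, note that ergodicity means that the variances of the time averages have infimum zero, for each function in a suitable countable family of bounded continuous cylinder functions.

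Each $U_j$ is open. Indeed, if $\mu_l\to\mu\in U_j$, the first $n_j$ coordinates under $\mu_l$ and $\mu$ can be coupled so that their difference tends to zero in probability. Glue this coupling to the one for $\mu$. Since $D$ is Lipschitz, the strict inequalities persist for large $l$.

By Baire's theorem, it remains to approximate any ergodic $\mu\in\mathcal S$ by laws $\mu_j\in U_j$. Let $\{v_i\}$ have law $\mu$, put $n=n_j$, and let $w$ be an independent sample of size $n$ from $Q_j$. Let $w^*$ be $w$ rearranged in the same order as $v_1,\dots,v_n$. The empirical laws of both samples tend weakly to $F_0$ in probability. Comparing their quantile functions, we get
$$\frac1n\sum_{i=1}^n\min(|w_i^*-v_i|,1)\to_p0. \tag{5.14}$$

Extend $w^*$ with period $n$. Take $T$ uniform on $\{0,\dots,n-1\}$ and $\zeta\sim\kappa_j$, independent of each other and of the rest, and put $u_i=w^*_{T+i}+\zeta$. This sequence is stationary, it has marginal $Q_j*\kappa_j$, and its first $n$ terms satisfy $D(u,w)=0$. By (5.14), $u_i-v_{T+i}\to_p0$ for each fixed $i$. So its law tends to $\mu$.

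Let $\mu_j$ be the mixture of this law, with weight $1-\varepsilon_j$, and the i.i.d. law with marginal $\{F_0-(1-\varepsilon_j)Q_j*\kappa_j\}/\varepsilon_j$. The latter is a probability law by (5.9). Then $\mu_j$ has marginal exactly $F_0$, it belongs to $U_j$, and $\mu_j\to\mu$. ∎

**Proof of Theorem 2.** Take $a$ and $Q_j$ as in Lemma 5. Choose increasing $n_j$ so that the Prokhorov distance in Lemma 4, for $Q=Q_j$ and $n=n_j$, is below $1/j$ for all perturbations and solutions.

Let $\mu\in U_j$, and take the predictors independent of the coupling. Let $\tau$ and $\zeta$ attain $D(u,w)$. The $x_{\tau(i)}$ are i.i.d. and independent of $w$. Moreover, $\hat\beta_{n_j}$ is also a slope estimate for the data $(x_{\tau(i)},u_{\tau(i)}-\zeta)$. Outside an event of probability $2\varepsilon_j$, these data are of the kind considered in Lemma 4. Therefore, if $\mu\in U_j$ for infinitely many $j$, then $n_j^{1/2}\hat\beta_{n_j}\to_dN(0,V(a))$ along these $j$.

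The values of $a$ allowed in Lemma 5 are dense in $J$. Intersect the sets of Lemma 6 over a countable dense set of such values. Since the set of subsequential limit laws is closed, the conclusion holds for every $a\in J$. ∎

**Proof of Corollary 1.** Sufficiency is Theorem 1. If $a_-\le0$, Theorem 2 gives the limit laws $N(0,V(a))$ for all small $a>0$. These do not form a tight family, which proves (a).

If there is a limit law for every ergodic sequence, then $J$ is a single point, so $a_-=a_+=a_0$. Then $\lambda_\pm$ are bounded and, since $f_0>0$, they are equal a.e. Thus $\psi$ is Lipschitz and $\psi'=\lambda_-$ a.e. By semicontinuity, $\lambda_-$ is continuous wherever it equals $\lambda_+$. It is therefore Riemann integrable, and $\rho$ is regular. ∎

### 5.4. Proof of Theorem 3

We need to bound the weight that the errors can put near a singularity of $\psi'$. For $\eta,\varepsilon>0$, let
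$$\varphi_{\eta,\varepsilon}(v)=(\eta+|v|)^{\gamma-2}\,\mathbf 1\{|v|\le\varepsilon\}.$$

**Lemma 7.** *Let $\{u_i\}\in\mathcal M(F_0,B)$, $\eta_n\to0$ and $r_n/\eta_n\to0$. There is a constant $C$ such that, for all $\varepsilon\in(0,1)$ and $T>0$,*
$$\mathrm P\Big(\sup_{|t|\le T}\frac1n\sum_i\varphi_{\eta_n,\varepsilon}(u_i-t)\le C\varepsilon^{\gamma-1}\Big)\to1 .$$

*Proof.* Write $\eta=\eta_n$ and $\varphi=\varphi_{\eta,2\varepsilon}$. If $|t-t'|\le\eta\le\varepsilon$, then $\varphi_{\eta,\varepsilon}(u-t)\le2\varphi(u-t')$. So it suffices to treat $\varphi$ on a grid of $O(1/\eta)$ values of $t$.

We have $\varphi\le\eta^{\gamma-2}$ and $s_n\eta^{\gamma-2}\to0$. Choose $\vartheta\in(0,1)$ with $(1+\vartheta)(2-\gamma)<1$. Since $f_0$ is bounded, so is $\mathrm E\varphi^{1+\vartheta}(u-t)$, and
$$\mathrm E\varphi(u-t)\le C\varepsilon^{\gamma-1},\qquad\mathrm E\varphi^2(u-t)\le C\eta^{(\gamma-2)(1-\vartheta)}.$$

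Let $k$ attain the minimum in (4.1). Cover $\{1,\dots,n\}$ by at most $2n/k$ consecutive blocks of length $k$, and treat the odd and the even blocks separately. By Berbee's lemma [4], the blocks of one parity can be replaced by independent blocks with the same law, each of which differs from the original with probability at most $b(k)$. Uniformly in $t$, this changes the average by $O_p(B(k)\eta^{\gamma-2})=o_p(1)$.

Let $Y_l$ be $n^{-1}$ times the sum of $\varphi(u_i-t)$ over the $l$th independent block. Then
$$0\le Y_l\le d:=k\eta^{\gamma-2}/n\to0,\qquad\sum_l\mathrm EY_l\le C\varepsilon^{\gamma-1},\qquad v:=\sum_l\mathrm EY_l^2\le Cd\,\eta^{\vartheta(2-\gamma)}.$$
For $y=\varepsilon^{\gamma-1}$, Bennett's inequality gives
$$\mathrm P\Big(\sum_l(Y_l-\mathrm EY_l)>y\Big)\le\Big(\frac{ev}{yd}\Big)^{y/d}\le\big(C\eta^{\vartheta(2-\gamma)}/y\big)^{y/d}=o(\eta).$$
A union bound over the grid finishes the proof. ∎

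**Proof of Theorem 3.** Let $\eta_n\ge n^{-1/2}$ be as in Lemma 7. We claim that, for every random $\beta_n\to_p0$,
$$R_n(\beta_n)=na_0\beta_n'A\beta_n/2+o_p(1)\,n(\|\beta_n\|^2+\eta_n^2). \tag{5.15}$$

The function $\psi$ is absolutely continuous, and
$$R(v,h)=h^2\int_0^1(1-s)\psi'(v-sh)\,ds.$$
For small $\varepsilon$, write $\psi'=g_1+g_2$, where $g_1$ is continuous and compactly supported and
$$|g_2(v)|\le C\sum_\pm|v\mp m|^{\gamma-2}\,\mathbf 1\{|v\mp m|\le\varepsilon\}.$$
By uniform continuity, Lemma 1 and the ergodic theorem, the contribution of $g_1$ to $R_n(\beta_n)$ is $n\{\mathrm Eg_1(u)+o_p(1)\}\beta_n'A\beta_n/2$. Here $\mathrm Eg_1(u)=a_0+O(\varepsilon^{\gamma-1})$.

If $|h|\le\eta\le\varepsilon$, the contribution of $g_2$ to $R(v,h)$ is bounded in absolute value by
$$\eta\int_{v-\eta}^{v+\eta}|g_2|\le C\eta^2\sum_\pm\varphi_{\eta,2\varepsilon}(v\mp m).$$
Since the predictors are bounded, we may take $\eta=\max(\eta_n,C\|\beta_n\|)$. For $\hat\sigma\in[1/2,2]$,
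$$\varphi_{\eta,2\varepsilon}(v_i\mp m)\le C\varphi_{\eta_n,4\varepsilon}(u_i-\hat\alpha\mp m\hat\sigma).$$
By Lemma 7, with probability tending to one, the total contribution of $g_2$ is at most $C\varepsilon^{\gamma-1}n(\|\beta_n\|^2+\eta_n^2)$ in absolute value. Letting $\varepsilon\to0$ proves (5.15).

From (5.4) and (5.15) we get $\hat\beta=O_p(\eta_n)$. This holds for $\eta_n=K_n(n^{-1/2}+r_n)$ with $K_n\to\infty$ arbitrarily slowly, and hence $\hat\beta=O_p(n^{-1/2}+r_n)$.

If $B(k)=o(k^{-(2-\gamma)/\gamma})$, taking $k=\lceil\varepsilon n^{\gamma/2}\rceil$ in (4.1) with $\varepsilon$ arbitrarily small shows that $r_n=o(n^{-1/2})$. We may then take $\eta_n=n^{-1/2}$ and apply Lemma 3. ∎

### 5.5. Proofs of Theorem 4 and Corollary 2

The errors will contain rare bursts. Each burst moves the scale estimate by a small random amount and places some observations at the resulting rejection points. Because the displacement is random, these observations are compatible with the marginal $F_0$.

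**Step 1: choice of parameters.** We have $\psi'\le2\gamma/m^2$ a.e., and $1-\rho(m-d)\sim(2d/m)^\gamma$ as $d\downarrow0$. Since $2(0.1)^\gamma<(0.9)^\gamma$, there are constants $C_1,c_1>0$ such that, for small $\tau$,
$$\rho(v+\tau)+\rho(v-\tau)-2\rho(v)\le\begin{cases}C_1\tau^2&\text{for all }v,\\-c_1\tau^\gamma&\text{if }\big||v|-m\big|\le\tau/10.\end{cases} \tag{5.16}$$

Let $\phi_j=2^{-j}\phi$, with $\phi\in(0,1)$ small. For integers $n_j$, put $L_0=1$ and
$$L_j=\lfloor n_js_{n_j}/5\rfloor,\qquad\pi_j=L_j/n_j,\qquad\tau_j=\Big(\frac{c_1\phi_j\pi_j}{8C_1}\Big)^{1/(2-\gamma)}.$$
Choose the $n_j$ successively from a sequence along which $n^{1/2}r_n\to\infty$. Along it $ns_n\to\infty$ and $s_n\to0$, and for fixed $j$ the number $\tau_j$ has the order of $r_{n_j}$. We can therefore make $\pi_1$ as small as we wish and arrange that
$$n_{j+1}\ge2^jn_j,\qquad\pi_{j+1}\le\pi_j/2,\qquad L_j>L_{j-1},\qquad\phi_jL_j\ge j,$$
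$$\tau_j\ge j\big\{t_{n_j}+(L_{j-1}/n_j)^{1/2}\big\}. \tag{5.17}$$

Fix $m_1\in(m_0,m)$ and $\eta\in(0,1/2)$ with $(1+\eta)m_0<m_1<(1-\eta)m$. Let $F_{\rm in}$ and $F_{\rm out}$ be $F_0$ conditioned on $|u|\le m_0/4$ and on $|u|\ge m_1$, respectively. For $\omega\in[1/4,1/2]$, let
$$H_{j,\omega}=\omega F_{\rm in}+(1-\omega-\phi_j)F_{\rm out}+\frac{\phi_j}2\big(\delta_{m\sigma_j(\omega)}+\delta_{-m\sigma_j(\omega)}\big),$$
where $\delta_v$ is the point mass at $v$, and $\sigma_j(\omega)\in[1-\eta,1+\eta]$ will be defined in Step 3. Call $\bar H_j$ the average of $H_{j,\omega}$ over a uniform $\omega$.

**Step 2: the process.** Independently for each integer $i$ and each $j\ge1$, a burst of level $j$ starts at $i$ with probability $1/n_j$. It covers the sites $i,\dots,i+L_j-1$. It receives a mark $\omega$, uniform on $[1/4,1/2]$, and proposes i.i.d. values from $H_{j,\omega}$ for these sites.

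Since $\sum\pi_j<\infty$, each site is a.s. covered by finitely many bursts. Among those of highest level that cover $i$, take the one that started last, and let $u_i$ be the value it proposes. If no burst covers $i$, draw $u_i$ independently from an even law $G_1$, also defined in Step 3.

The sequence is stationary. Given the starting times and the marks, its terms are independent and symmetric, which proves the assertion about the signs.

If we ignore the bursts that start at times $\le0$, then $(u_i)_{i\ge k}$ becomes independent of the original past. It is changed with probability at most $\sum_j(L_j-k)_+/n_j$. Let $l$ be the first index with $L_l>k$. Then
$$b(k)\le2\sum_{j\ge l}\pi_j\le4\pi_l .$$
By (4.1), $5\pi_l\le s_{n_l}\le\pi_l+B(L_l)$. Hence $b(k)\le B(L_l)\le B(k)$.

**Step 3: the marginal.** Let $W_j\le\pi_j$ be the probability that the highest level covering a site is $j$, and let $W_0$ be the probability that the site is not covered. The marginal is $F_0$ exactly when
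$$W_0G_1=F_0-\sum_{j\ge1}W_j\bar H_j. \tag{5.18}$$
In that case, deleting all bursts of level at least $j$ gives the marginal
$$G_j=\frac{F_0-\sum_{k\ge j}W_k\bar H_k}{1-\sum_{k\ge j}W_k}.$$
Put $P_{j,\omega}=(1-\pi_j)G_j+\pi_jH_{j,\omega}$.

On $(-m_1,m_1)$ we have $H_{j,\omega}=\omega F_{\rm in}$. So the restriction of $P_{j,\omega}$ to this interval does not depend on the functions $\sigma_k$, and it is within $C\pi_j$ of that of $F_0$ in total variation. For $|\sigma-1|\le\eta$, the function
$$\Phi_j(\sigma,\omega)=\int\{1-\rho_0(u/\sigma)\}\,P_{j,\omega}(du)$$
depends only on this restriction. If $\pi_1$ is small, then
$$|\Phi_j(1,\omega)-(1-\delta)|\le C\pi_j,\qquad c\le\partial_\sigma\Phi_j\le C,\qquad\partial_\omega\Phi_j\ge c\pi_j, \tag{5.19}$$
with constants that do not depend on $j$, $\phi$ or $\{n_k\}$.

We may thus define $\sigma_j(\omega)$, without circularity, by $\Phi_j(\sigma_j(\omega),\omega)=1-\delta$. By (5.19), $|\sigma_j(\omega)-1|\le C\pi_j$ and $\sigma_j'(\omega)\le-c\pi_j$. So $m\sigma_j(\omega)$ has a density bounded by $C/\pi_j$, supported in a fixed compact interval. As $f_0$ is positive and continuous,
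$$W_j\bar H_j\le C(\pi_j+\phi_j)F_0 .$$
If $\pi_1$ and $\phi$ are small, these measures add up to at most $F_0$. Then (5.18) defines an even probability law $G_1$, and $\{u_i\}\in\mathcal M(F_0,B)$. Also, $P_{j,\omega}\to F_0$ in total variation, uniformly in $\omega$.

**Step 4: the scale estimate.** Let $n=n_j$. Call $E_j$ the event that exactly one burst of level at least $j$ meets $\{1,\dots,n\}$, and that this burst has level $j$ and is contained in $\{1,\dots,n\}$. The probability that a burst of higher level meets this set is at most $\sum_{k>j}(n_j+L_k)/n_k\to0$. Hence
$$\mathrm P(E_j)=\frac{n-L_j+1}{n}\Big(1-\frac1n\Big)^{n+L_j-2}+o(1)\to e^{-1}.$$

From now on we condition on $E_j$ and on the position and the mark $\omega$ of that burst. All bounds are uniform in the position and the mark.

The $L_j$ errors in the burst are i.i.d. from $H_{j,\omega}$. The other errors have marginal $G_j$, and they are i.i.d. within each residue class modulo $L_{j-1}$. For an i.i.d. sample of size $N$, the expected largest deviation of the counts of slabs is at most $CN^{1/2}$. Adding over the classes and the burst, we get
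$$\Delta_n(P_{j,\omega})=O_p\big((L_{j-1}/n)^{1/2}\big)=o_p(\tau_j).$$
In particular, $\Delta_n(F_0)\to_p0$, and Lemma 1 applies.

Since $\rho_0$ is $C^2$, the function $q^0_{P_{j,\omega}}$ and its second derivative in $t$ converge to those for $F_0$, uniformly in $t$ and in $\sigma$ near $1$. The limit has its only minimum at $t=0$, with positive second derivative. By evenness, for large $j$ and $\sigma$ in a fixed neighborhood of $1$, the minimum of $q^0_{P_{j,\omega}}(\cdot,\sigma)$ is also at $0$. That is, $\ell_{P_{j,\omega}}(\sigma)=1-\Phi_j(\sigma,\omega)$. Now (5.1) and (5.19) give
$$\hat\sigma-\sigma_j(\omega)=o_p(\tau_j). \tag{5.20}$$

**Step 5: the two fitted values stay away from zero.** The numbers $\hat t_\pm=(\hat\alpha\pm\hat\beta)/\hat\sigma$ tend to $0$ in probability. They minimize, respectively,
$$M_\pm(t)=\sum_{i:\,x_i=\pm1}\rho(u_i/\hat\sigma-t).$$
With probability tending to one, each group contains at least $\phi_jL_j/4$ errors with $|u_i|=m\sigma_j(\omega)$. By (5.20), these errors satisfy $\big||u_i|/\hat\sigma-m\big|\le\tau_j/20$ with probability tending to one.

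In that case, for $|t|\le\tau_j/20$, (5.16) and the definition of $\tau_j$ give
$$M_\pm(t+\tau_j)+M_\pm(t-\tau_j)-2M_\pm(t)\le C_1n\tau_j^2-c_1\phi_jL_j\tau_j^\gamma/4<0 .$$
Such a $t$ cannot be a minimizer. Therefore
$$\mathrm P\big(|\hat t_+|>\tau_j/20,\ |\hat t_-|>\tau_j/20\big)\to1. \tag{5.21}$$

**Step 6: their signs are asymptotically independent.** For $t>0$, let $\bar\psi_t(v)=(2t)^{-1}\int_{-t}^t\psi(v+s)\,ds$, which is odd in $v$. For $t\ne0$,
$$M_\pm(-t)-M_\pm(t)=2t\sum_{i:\,x_i=\pm1}\bar\psi_{|t|}(u_i/\hat\sigma). \tag{5.22}$$
By (5.2), $\mathrm{TV}(\bar\psi_t(\cdot/\sigma)-\psi)\to0$ as $(t,\sigma)\to(0,1)$. Apply Lemma 2 with $w_i=|u_i|$ and $e_i=\mathrm{sign}(u_i)\mathbf 1\{x_i=\pm1\}$. At $t=\hat t_\pm$, the sum in (5.22) equals $n^{1/2}\{N_\pm+o_p(1)\}$, where
$$N_\pm=n^{-1/2}\sum_{i:\,x_i=\pm1}\psi(u_i).$$

We have $n^{-1}\sum\psi^2(u_i)\to_p\mathrm E_{F_0}\psi^2>0$. By Lindeberg's theorem, conditionally on $\{|u_i|\}$, the pair $(N_+,N_-)$ tends to two independent, centered and nondegenerate normal variables.

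The left-hand side of (5.22) is nonnegative at $t=\hat t_\pm$. So $\hat t_\pm$ has the sign of $N_\pm$ with probability tending to one, and the two signs differ with probability tending to $1/2$. When they differ, (5.21) gives, apart from an event of vanishing probability,
$$|\hat\beta|=\hat\sigma\,|\hat t_+-\hat t_-|/2>\tau_j/40 .$$
Removing the conditioning, $\liminf_j\mathrm P(|\hat\beta_{n_j}|>\tau_j/40)\ge1/(2e)$. By (5.17), this proves (4.2). ∎

**Proof of Corollary 2.** (a) If $B(k)=O(k^{-(2-\gamma)/\gamma})$, the choice $k=\lceil n^{\gamma/2}\rceil$ gives $r_n=O(n^{-1/2})$, and Theorem 3 applies.

Conversely, if the slope is $\sqrt n$-consistent throughout the class, Theorem 4 with $t_n=0$ shows that $r_n=O(n^{-1/2})$. For each $n$ there is then $k_n\le Cn^{\gamma/2}$ with $B(k_n)\le Cn^{-(2-\gamma)/2}$. Since $B$ is nonincreasing, $B(k)=O(k^{-(2-\gamma)/\gamma})$.

(b) Here $s_n$ has the exact order $n^{-\nu/(1+\nu)}$, and $n^{1/2}r_n\to\infty$. Apply Theorems 3 and 4.

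(c) Since $s_n\ge B(n)$, we may let $B$ decrease so slowly that $t_n+n^{-1/2}=o(r_n)$. Then apply Theorem 4. ∎
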